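\documentclass[11pt,a4paper]{article}
\usepackage[top=60pt,bottom=60pt,left=82pt,right=82pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand\T[1]{\smallskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Distributed Water Filling Within a Constant Factor\\ of the Best Silent Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large service systems route their jobs through many dispatchers that have no time to talk to one another. Tidal Water Filling (TWF), due to Goren, Vargaftik and Moses, minimizes the expected squared distance between the outcome of a round and the ideal water-filling allocation. It is optimal among policies that route by one common probability vector, provided that the total number of arrivals is known. We keep the batch sizes private and compare against \emph{all} protocols that use no communication between dispatchers.

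Our dispatchers have distinct names, see all queues, and know the distributions of the batch sizes, which are independent. For splittable batches of at most $K$ jobs, we give a deterministic protocol whose one-round error is within a large absolute constant factor of the optimum, for every queue vector and all such distributions. Its running time is polynomial in $K$ and the input size. The guarantee holds for the error measure of TWF on equal servers, and for the measure of its heterogeneous successor on servers of arbitrary speeds. Exact optimization is strongly NP-hard. For unsplittable, identically distributed batches and equal servers, a greedy rule is within a factor of $81$ for the first measure and exactly optimal for the second. In contrast, neither TWF nor any other policy in which the dispatchers independently apply one common rule has a bounded ratio.
\end{abstract}

\section{Introduction}

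A modern cluster receives its requests at many entry points. Each entry point has a dispatcher, which must forward its jobs to the servers at once. The dispatchers may all see the current queues, but none of them knows how many jobs the others are about to send. If each simply fills the shortest queues, together they overload those queues. This effect is called herding.

Goren, Vargaftik and Moses~\cite{twf} turned the avoidance of herding into an optimization problem. A central dispatcher with divisible jobs would pour the arrivals of a round into the queues like water. The distributed dispatchers should minimize their expected squared distance from that allocation. The main result of~\cite{twf} is that Tidal Water Filling (TWF) solves this problem under three restrictions. All dispatchers use the same rule. Destinations are drawn independently from one probability vector. The total number of arrivals is known, and for unsplittable batches all batch sizes are equal. In operation, each dispatcher substitutes an estimate for the total, and the optimality statement no longer applies. The same authors extended the method to servers of different speeds, obtaining Stochastically Coordinated Dispatching (SCD)~\cite{scd}.

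How close can one get to the best protocol when none of these restrictions is imposed? We call a protocol \emph{silent} if no dispatcher learns the current batch size of another. The dispatchers may play different roles, correlate the destinations of their jobs, and share random bits. This benchmark is much stronger than that of~\cite{twf,scd}. Even with identical Poisson arrivals, no policy obeying the first restriction stays within a bounded factor of it (Section~\ref{sec:examples}).

We propose \emph{Anchored Water Filling} (AWF). It is deterministic, and it assumes that the dispatchers have distinct names and know the distributions of the independent batch sizes. The table bounds the ratio between its expected error in a round and that of the best silent protocol, for every vector of queue lengths. Here $\err_0$ is the error measure of~\cite{twf}, and a guarantee for $\err_1$ implies the same guarantee for the measure of~\cite{scd}.

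\begin{center}
\begin{tabular}{lllcc}
\hline
Batches & Distributions & Speeds & Error & Ratio\\
\hline
splittable & arbitrary on $\{0,\dots,K\}$ & equal & $\err_0$ & $1400$\\
splittable & arbitrary on $\{0,\dots,K\}$ & arbitrary & $\err_1$ & $250$\\
unsplittable & identical, finite variance & equal & $\err_0$ & $81$\\
unsplittable & identical, finite variance & equal & $\err_1$ & $1$\\
\hline
\end{tabular}
\end{center}

\noindent
\textbf{These bounds have no additive term, and they do not depend on the number of dispatchers, the number of servers or the batch sizes.} They are Theorems~\ref{thm:split} and~\ref{thm:unsplit}. In particular, AWF has zero error whenever some silent protocol does. The splittable case is the main contribution. There the exact optimum is strongly NP-hard to compute, even if a batch holds at most one job.

The model of~\cite{twf} does not reveal the distributions to the dispatchers. We show that no bounded ratio is possible without some knowledge of them. For equal servers and identically distributed bounded batches, the dispatchers can learn enough from their own past arrivals. The bounds for $\err_0$ then hold on time average, up to a vanishing term (Section~\ref{sec:unknown}).

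\subsection{Related Work}

Herding under shared information was studied by Mitzenmacher~\cite{mitz}. The policies LSQ~\cite{lsq} and LED~\cite{led} counter it by giving the dispatchers different local views. Their guarantees concern stability and, for LED, delay in heavy traffic. The closest results to ours are those on TWF and SCD, from which we take the model and the objectives. We know of no earlier constant-factor guarantee for these objectives against unrestricted silent protocols.

Our problem is a static team decision problem in the sense of Radner~\cite{radner}. Discrete team problems are NP-hard~\cite{ta}, and the general approximation algorithm of Cogill and Lall~\cite{cl} has a ratio that depends on the number of actions. Load balancing with limited communication was studied by Papadimitriou and Yannakakis~\cite{py} and by Irani and Rabani~\cite{ir}, for other objectives. Stochastic load balancing~\cite{gkns,is} approximates the expected norm of a load vector formed by independent jobs. Such a bound does not control the distance from a balanced vector, which can vanish when the norm is large. Moreover, the jobs of one dispatcher are dependent.

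Several of our tools are borrowed. Lemma~\ref{lem:dec} is the first level of Hoeffding's decomposition~\cite{hoeff}. Guiding a local search by a modified objective is due to Khanna et al.~\cite{kmsv}. Long alternating cycles were cut into short pieces in~\cite{afk,cvz}. Rounding nested sums by network flows is standard~\cite{knuth,gpp}, and the nesting itself is called house monotonicity in apportionment~\cite{by}. Agreement through a shifted grid comes from reproducible learning~\cite{ilps}. The new step is to charge the cost of all roundings and cuts to the variance of the unknown optimal protocol.

\section{Model}

We use the complete-information model of~\cite{twf}, with server speeds as in~\cite{scd}. There are $M$ dispatchers and $N$ servers. At the start of a round the queue lengths are $Q=(Q_1,\dots,Q_N)$. The round has four phases.

\begin{enumerate}
\item \textbf{Arrivals.} Dispatcher $m$ receives a batch of $A_m$ jobs. Batch sizes are independent across dispatchers and rounds. The distribution of $A_m$ has finite variance and does not change with time. We write $S=\sum_mA_m$.
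\item \textbf{Dispatching.} Dispatcher $m$ chooses a vector $X_m\in\mathbb{Z}_{\ge0}^N$ with sum $A_m$, giving the number of jobs it sends to each server. In the \emph{splittable} case any such vector is allowed. In the \emph{unsplittable} case at most one entry is nonzero. We write $\bar g=\sum_mX_m$ and $\bar Q=Q+\bar g$.
\item \textbf{Departures.} Server $n$ can complete a random number of jobs, drawn independently in each round from a fixed distribution with finite variance. Its mean $\mu_n>0$ is the server's \emph{speed}.
\item \textbf{Communication.} The new queue lengths are reported to all dispatchers.
\end{enumerate}

\T{Errors.} Let $\|x\|^2=\sum_nx_n^2/\mu_n$. For equal speeds we scale the weights to $1$, so that this is the Euclidean norm. For a random vector $Z$, put $\Var Z=\E\|Z-\E Z\|^2$.

Pouring $a$ jobs into the queues gives server $n$ the amount $g_n^*(a)=(\mu_nW-Q_n)^+$, where the water level $W\ge\min_nQ_n/\mu_n$ makes these amounts sum to $a$. Let $G=g^*(S)$ and $Q^*=Q+G$. From now on $W$ is the level for $a=S$. The two errors are
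\[
\err_0=\E\|\bar Q-Q^*\|^2,\qquad \err_1=\E\|\bar Q\|^2-\E\|Q^*\|^2 .
\]
The entries of $\bar Q-Q^*$ sum to zero, and $Q_n^*/\mu_n=W+(Q_n/\mu_n-W)^+$. Expanding the square therefore gives
\begin{equation}\label{eq:errors}
\err_1=\err_0+2\,\E\sum_n\bar g_n\,(Q_n/\mu_n-W)^+ .
\end{equation}
The error of~\cite{scd} is $\E\|\bar Q-W\mu\|^2=\err_1+\E\|Q^*-W\mu\|^2$. The last term is nonnegative and does not depend on the protocol, so every ratio proved for $\err_1$ also holds for that error.

\T{Protocols.} In a \emph{silent protocol}, $X_m$ may depend on $m$, $A_m$, $Q$, the speeds, the distributions, and any private or shared randomness that is independent of the current arrivals. A protocol is \emph{uniform} if all dispatchers apply the same rule with independent private coins. For a given $Q$, let $\OPT_i$ be the infimum of $\err_i$ over all silent protocols for the case at hand. By conditioning on the randomness, it suffices to take the infimum over deterministic protocols. Such a protocol consists of one \emph{rule} $a\mapsto X_m(a)$ per dispatcher. In statements about running time, speeds and probabilities are explicitly listed rationals.

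\section{Silent Coordination}

We first separate the error into a variance for each dispatcher and one bias term that involves them all. Define
\[
h_m(a)=\E\,g^*(a+S-A_m),\qquad D_m=X_m-h_m(A_m),\qquad \beta=\E\bar g-\E G .
\]
Thus $h_m(a)$ is what dispatcher $m$ expects $G$ to be when it holds $a$ jobs. Let $L=0$ when the objective is $\err_0$, and let $L\ge0$ be the last term of~\eqref{eq:errors} when it is $\err_1$.

\begin{lemma}\label{lem:dec}
For either objective $\err$, every silent protocol without shared randomness satisfies
\[
\err=C_0+\sum_m\Var D_m+\|\beta\|^2+L,
\]
where $C_0\ge0$ does not depend on the protocol.
\end{lemma}

\begin{proof}
We have $\err=\Var(\bar g-G)+\|\beta\|^2+L$. The vector $H=G-\sum_mh_m(A_m)$ has constant conditional expectation given the batch and coins of any one dispatcher. Hence it is uncorrelated with each $D_m$. The $D_m$ are independent and $\bar g-G=\sum_mD_m-H$. Take $C_0=\Var H$.
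\end{proof}

We will use a soft rounding function. For an integer $k$ and $0\le x\le1$, let
\[
r(k+x)=k+\min\{1,(2x-\tfrac12)^+\}.
\]
It is nondecreasing, $|r(\tau)-\tau|\le\frac12$, and
\begin{equation}\label{eq:soft}
|u-r(\tau)|\le2(u-\tau)^2\qquad\text{for all }u\in\mathbb{Z},\ \tau\in\mathbb{R}.
\end{equation}
Indeed, for $\tau=k+x$ and $u=k-i$ with $i\ge0$, the left side is at most $i+2x^2\le2(i+x)^2$. The other case follows from $r(-\tau)=-r(\tau)$.

Suppose now that batches are splittable and $A_m\le K$. A \emph{list} is a rule with $X(0)\le X(1)\le\dots\le X(K)$ entrywise. Equivalently, it fixes a server for the $j$th job of the batch, whatever the batch size. The next lemma lets us work with lists only. It is proved in Appendix~\ref{app:lists}.

\begin{lemma}\label{lem:lists}
\emph{(a)} For arbitrary speeds, $\OPT_1$ is attained by a protocol made of lists.

\emph{(b)} Let speeds be equal, let $X$ be any rule of dispatcher $m$, and let $V_m=\Var D_m$ under this rule. There is a random list $X'$, independent of $A=A_m$, such that
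\[
\E X'(A)=\E X(A),\qquad \E\|X'(A)-X(A)\|_1\le9V_m,\qquad \E\|X'(A)-X(A)\|^2\le20V_m .
\]
\end{lemma}

\section{Anchored Water Filling}

Lemma~\ref{lem:dec} asks each dispatcher to have a small variance while the means add up correctly. We treat the two kinds of batches separately.

\subsection{The Splittable Case}

\begin{theorem}\label{thm:split}
Let batches be splittable, and let $A_1,\dots,A_M$ be independent with arbitrary known distributions on $\{0,\dots,K\}$. There is a deterministic algorithm, polynomial in $K$ and the input size, that for every $Q$ computes
\begin{enumerate}
\item[(i)] for equal speeds, a silent protocol with $\err_0\le1400\,\OPT_0$;
\item[(ii)] for arbitrary speeds, a silent protocol with $\err_1\le250\,\OPT_1$.
\end{enumerate}
\end{theorem}

We measure each dispatcher's deviation from one reference batch size, its anchor, in place of the deviation from its mean. This turns the variances into the cost of a network flow. A local search then deals with the bias.

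\T{Tickets and anchors.} A \emph{ticket} $s=(m,j)$, with $1\le j\le K$, stands for the $j$th job of dispatcher $m$. That job exists with probability $\pi_s=\Prob(A_m\ge j)$. A protocol made of lists is an assignment $\sigma$ of the $MK$ tickets to servers. Both $\beta$ and $L$ are affine in the indicators of the events $\sigma(s)=n$. In particular,
\[
\beta_n(\sigma)=\sum_{s:\,\sigma(s)=n}\pi_s-\E G_n .
\]
All coefficients, and the functions $h_m$, can be computed in polynomial time by convolving the distributions. For a set $I$ of tickets, let $\sigma_n(I)$ count those assigned to $n$.

Fix \emph{anchors} $b_1,\dots,b_M\in\{0,\dots,K\}$. For each $m$ and each $a\in\{0,\dots,K\}$ other than $b_m$, define the \emph{interval}
\[
I=\{(m,j):\min(a,b_m)<j\le\max(a,b_m)\}.
\]
It has weight $w_I=\Prob(A_m=a)$, sign $\varepsilon_I=\operatorname{sgn}(a-b_m)$ and target vector $\tau(I)=\varepsilon_I(h_m(a)-h_m(b_m))$. Sums over $I$ range over these intervals. Let $I_0=\{(m,j):j\le b_m\}$.

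The intervals and $I_0$ form a laminar family: any two of them are nested or disjoint. Each interval lies inside $I_0$ or is disjoint from it. Considering $j\le b_m$ and $j>b_m$ separately gives, for every ticket $s$,
\begin{equation}\label{eq:pi}
\pi_s=\one\{s\in I_0\}+\sum_{I\ni s}\varepsilon_Iw_I,\qquad \sum_{I\ni s}w_I\le1 .
\end{equation}

\T{The potential.} Define
\begin{align*}
\Gamma(\sigma)&=\sum_n\frac1{\mu_n}\sum_Iw_I\big(\sigma_n(I)-\tau_n(I)\big)^2, & F&=\Gamma+\|\beta\|^2+L,\\
\Psi(\sigma)&=\sum_n\frac1{\mu_n}\sum_Iw_I\big|\sigma_n(I)-r(\tau_n(I))\big|, & J&=F+30\Psi .
\end{align*}
Writing $D_m(a)=X_m(a)-h_m(a)$, we have
\begin{equation}\label{eq:gamma}
\Gamma=\sum_m\E\|D_m(A_m)-D_m(b_m)\|^2\ge\sum_m\Var D_m .
\end{equation}
Lemma~\ref{lem:dec} and~\eqref{eq:soft} now give
\begin{equation}\label{eq:compare}
\err\le C_0+F,\qquad \Psi\le2\Gamma,\qquad J\le61F .
\end{equation}

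\T{One step of the search.} Fix the current assignment $\sigma$. For another assignment $\sigma'$, let
\[
d_n(I)=\sigma'_n(I)-\sigma_n(I),\qquad c_n=\sum_Iw_I|d_n(I)|,
\]
with $d_n(I_0)$ defined in the same way, and put
\begin{equation}\label{eq:U}
U(\sigma')=J(\sigma')-\|\beta(\sigma')-\beta(\sigma)\|^2+\sum_n\frac{|d_n(I_0)|+28c_n}{\mu_n}.
\end{equation}

\begin{lemma}\label{lem:flow}
A minimizer of $U$ can be found in polynomial time. Moreover,
\[
\min U-J(\sigma)\le F^*-F(\sigma),\qquad\text{where } F^*=\min_{\sigma'}\big(F(\sigma')+60\Psi(\sigma')\big).
\]
\end{lemma}

\begin{proof}
The terms quadratic in $\beta(\sigma')$ cancel in~\eqref{eq:U}. What remains is an affine function of the assignment, plus a convex function of each count $\sigma'_n(I)$ and $\sigma'_n(I_0)$.

Take one copy of the laminar forest for each server, with arcs directed upwards and from the roots to a common sink. Each ticket supplies one unit of flow, which may enter any copy at the smallest set containing the ticket. Integral flows correspond to assignments, and the arc leaving a set in copy $n$ carries that set's count at $n$. Put the affine costs on the ticket arcs. Represent each convex cost by parallel unit arcs with nondecreasing costs. This is a minimum-cost flow problem of polynomial size.

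For an integer $z$ and a real $q$ we have $|z|\le(z+q)^2+2|q|$. This is clear for $z=0$, and otherwise $(z+q)^2\ge2|z+q|-1\ge|z|-2|q|$. By~\eqref{eq:pi}, $\beta_n(\sigma')-\beta_n(\sigma)=d_n(I_0)+q$ with $|q|\le c_n$. Hence
\[
|d_n(I_0)|\le\big(\beta_n(\sigma')-\beta_n(\sigma)\big)^2+2c_n,
\]
and so $U(\sigma')\le J(\sigma')+30\sum_nc_n/\mu_n$. The triangle inequality gives $\sum_nc_n/\mu_n\le\Psi(\sigma)+\Psi(\sigma')$. Therefore $U(\sigma')-J(\sigma)\le F(\sigma')+60\Psi(\sigma')-F(\sigma)$ for every $\sigma'$.
\end{proof}

The minimizer of $U$ may have a large bias, so we cannot simply move to it. The key lemma splits the move into parts whose separate effects add up to at most $U(\sigma')-J(\sigma)$.

\begin{lemma}\label{lem:cut}
Given $\sigma$ and $\sigma'$, one can partition the tickets on which they differ, in polynomial time, into groups with the following property. If $\sigma^i$ agrees with $\sigma'$ on group $i$ and with $\sigma$ elsewhere, then
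\[
\sum_i\big(J(\sigma^i)-J(\sigma)\big)\le U(\sigma')-J(\sigma).
\]
\end{lemma}

\begin{proof}
We say that a ticket with $\sigma(s)\ne\sigma'(s)$ \emph{leaves} $\sigma(s)$ and \emph{enters} $\sigma'(s)$.

\T{Pairing.} Fix a server $n$. Visit the sets of the laminar family from small to large. Inside each set, pair an unpaired ticket that enters $n$ with an unpaired ticket that leaves $n$, for as long as possible. Every set $I$ of the family, including $I_0$, then has the following property.
\begin{itemize}
\item[(P)] Consider the tickets of $I$ that enter or leave $n$ and have no partner at $n$ inside $I$. Either all of them enter or all of them leave, so there are exactly $|d_n(I)|$ of them.
\end{itemize}
Give a pair $\{s,s'\}$ the \emph{mass} $|\pi_s-\pi_{s'}|$, and give a ticket $s$ that remains unpaired at $n$ the mass $\pi_s$. No pair has exactly one member in $I_0$. By~\eqref{eq:pi}, the mass of a pair is therefore at most the total weight of the intervals containing exactly one of its members. Likewise, the mass of an unpaired $s$ is at most $\one\{s\in I_0\}+\sum_{I\ni s}w_I$. Let $P_n$ and $O_n$ be the total masses of the pairs and of the unpaired tickets at $n$. Summing and using (P) yields
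\begin{equation}\label{eq:mass}
P_n\le c_n,\qquad P_n+O_n\le|d_n(I_0)|+c_n .
\end{equation}

\T{Cutting.} Regard each pair, at every server, as a link directed from its entering ticket to its leaving ticket. A ticket has at most one outgoing and one incoming link. So the tickets form directed paths and cycles.

Scan the links of each path or cycle in order, starting anywhere on a cycle. Keep one counter per server, initially zero. Add the mass of each link to the counter of its server. If that counter now exceeds $4$, cut the link and reset all counters. The groups are the components that remain.

Let $k_n$ be the number of links cut at server $n$. Each such cut uses up mass more than $4$ at $n$, so
\begin{equation}\label{eq:cuts}
k_n\le c_n/4 .
\end{equation}
In a group, the uncut links at any one server have mass at most $8$. (The bound is $4$, except where the first and last stretches of a cycle join.) Call the entry or exit of a ticket a \emph{loose end} if it is not part of an uncut link. A group has at most one loose entry and at most one loose exit.

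\T{The bias.} Group $i$ changes $\beta_n$ by $x_i+y_i$, where $x_i$ comes from its loose ends and $y_i$ from its uncut links at $n$. We have $|x_i|\le1$ and $|y_i|\le8$, so $(x_i+y_i)^2\le|x_i|+10|y_i|$. Also $\sum_i|x_i|\le O_n+2k_n$ and $\sum_i|y_i|\le P_n$. Expanding the squares and using~\eqref{eq:mass}, the changes in $\|\beta\|^2$ sum to at most
\begin{equation}\label{eq:acc1}
\|\beta(\sigma')\|^2-\|\beta(\sigma)\|^2-\|\beta(\sigma')-\beta(\sigma)\|^2+\sum_n\frac{|d_n(I_0)|+10c_n+2k_n}{\mu_n}.
\end{equation}

\T{The intervals.} Fix $n$ and an interval $I$, and write $d=d_n(I)$. Group $i$ changes $\sigma_n(I)$ by $p_i+q_i$, where $p_i$ comes from the tickets in (P) and $q_i$ from tickets paired at $n$ inside $I$. The $p_i$ have a common sign and sum to $d$. Uncut pairs cancel in $q_i$. Hence $|q_i|\le1$ and $\sum_i|q_i|\le2k_n(I)$, where $k_n(I)$ counts the cut pairs at $n$ that lie inside $I$. For every real $x$ it follows that
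\begin{align*}
\sum_i\big((x+p_i+q_i)^2-x^2\big)&\le(x+d)^2-x^2+2|d|+2k_n(I),\\
\sum_i\big(|x+p_i+q_i|-|x|\big)&\le|x+d|-|x|+2k_n(I).
\end{align*}
The first line uses $\sum_iq_i=0$ and $\sum_ip_i^2\le d^2$. The second uses the superadditivity of the increments of a convex function in one direction. By~\eqref{eq:pi}, $\sum_Iw_Ik_n(I)\le k_n$. Thus the changes in $\Gamma+30\Psi$ sum to at most
\begin{equation}\label{eq:acc2}
(\Gamma+30\Psi)(\sigma')-(\Gamma+30\Psi)(\sigma)+\sum_n\frac{2c_n+62k_n}{\mu_n}.
\end{equation}

Finally, the changes in $L$ sum to $L(\sigma')-L(\sigma)$. Add this to~\eqref{eq:acc1} and~\eqref{eq:acc2}, and note that $12c_n+64k_n\le28c_n$ by~\eqref{eq:cuts}.
\end{proof}

It remains to choose the anchors. For $u\in(0,1)$, let $b_m(u)=\min\{a:\Prob(A_m\le a)\ge u\}$. As $u$ varies, the vector $b(u)$ takes at most $MK+1$ values.

\begin{definition}[Splittable anchored water filling]
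For each anchor vector $b(u)$, start with all tickets at server $1$ and repeat the following step. Compute a minimizer $\sigma'$ of $U$ and the assignments $\sigma^i$ of Lemma~\ref{lem:cut}. If some $\sigma^i$ lowers $J$ by more than $F(\sigma)/(100MK)$, replace $\sigma$ by it, and otherwise stop. Among the final assignments, keep one of least error. Dispatcher $m$ sends its $j$th job to the server of ticket $(m,j)$. We call this protocol \emph{sAWF}.
\end{definition}

All ties are broken by a fixed rule. The computation does not involve the current arrivals, so all dispatchers obtain the same assignment without communicating.

\begin{proof}[Proof of Theorem~\ref{thm:split}]
By~\eqref{eq:compare}, each step multiplies $J$ by at most $1-1/(6100MK)$. The values of $J$ are nonnegative rationals with a common denominator, and both numerators and denominator have polynomial length. Hence the number of steps is polynomial.

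Suppose that $0.99F(\sigma)>F^*$. By Lemmas~\ref{lem:flow} and~\ref{lem:cut}, the changes in $J$ over at most $MK$ groups sum to less than $-F(\sigma)/100$, so the search continues. When it stops, therefore,
\begin{equation}\label{eq:stop}
\err(\sigma)\le C_0+F^*/0.99 .
\end{equation}
It suffices to bound the average of $F^*$ over a uniform $u$. Then each $b_m$ is distributed as $A_m$. Dependence between the anchors is irrelevant, because $\Gamma$ and $\Psi$ are sums over dispatchers.

\emph{Part (ii).} Take the optimal lists of Lemma~\ref{lem:lists}(a), and let $V=\sum_m\Var D_m$ for them. By~\eqref{eq:gamma}, their $\Gamma$ has average $2V$. Since $\Psi\le2\Gamma$, the average of $F^*$ is at most $242V+\|\beta\|^2+L\le242(\OPT_1-C_0)$. Now use~\eqref{eq:stop} and $242/0.99<250$.

\emph{Part (i).} Take optimal rules $X_m$, with bias $\beta$ and $V=\sum_mV_m$. Let $\sigma'$ consist of the random lists $X'_m$ of Lemma~\ref{lem:lists}(b), drawn independently of each other and of $u$. For $D'_m=X'_m(A_m)-h_m(A_m)$, the triangle inequality gives $\Var D'_m\le(1+\sqrt{20})^2V_m\le30V_m$. Averaging over the lists and $u$,
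\[
\E F(\sigma')=\|\beta\|^2+\sum_m\Big(2\,\E\Var(D'_m\mid X'_m)+\Var\E[D'_m\mid X'_m]\Big)\le\|\beta\|^2+60V .
\]
For the interval $I$ of $m$ and $a$, the count $\sigma'_n(I)$ is entry $n$ of $\varepsilon_I(X'_m(a)-X'_m(b_m))$. Compare it with the same entry of $\varepsilon_I(X_m(a)-X_m(b_m))$, and apply~\eqref{eq:soft} to the latter integer. This gives
\[
\E\Psi(\sigma')\le\sum_m\Big(2\,\E\|X'_m(A_m)-X_m(A_m)\|_1+2\,\E\|D_m(A_m)-D_m(b_m)\|^2\Big)\le22V .
\]
So the average of $F^*$ is at most $\|\beta\|^2+1380V\le1380(\OPT_0-C_0)$. Now use~\eqref{eq:stop} and $1380/0.99<1400$.
\end{proof}

Exact optimality is out of reach in this generality. We prove the following in Appendix~\ref{app:hard}.

\begin{proposition}\label{prop:hard}
In the setting of Theorem~\ref{thm:split}, computing $\OPT_0$ or $\OPT_1$ is strongly NP-hard, even for equal speeds, $Q=0$ and $K=1$. There is no fully polynomial approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
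\end{proposition}

\subsection{The Unsplittable Case}

For unsplittable batches of given, unequal sizes, it is NP-hard to decide whether $\OPT_0=0$ \cite[Theorem~1]{twf}. Arbitrary distributions thus admit no efficient approximation unless $\mathrm{P}=\mathrm{NP}$. We return to the assumptions of~\cite{twf}: the speeds are equal, and the $A_m$ have a common distribution, with mean $\lambda>0$.

Call a protocol \emph{fixed} if each dispatcher uses one server whatever its batch size. This server may depend on $Q$. If $k_n$ dispatchers use server $n$, then $\E\|\bar g\|^2=\Var S+\lambda^2\sum_nk_n^2$. Up to a constant, the error is therefore
\[
\sum_n(\lambda^2k_n^2-2\zeta_nk_n),\qquad\text{where }\zeta_n=\E[A_1G_n]\text{ for }\err_0\text{ and }\zeta_n=-\lambda Q_n\text{ for }\err_1 .
\]
This function is separable and convex, so the following greedy rule finds the best fixed protocol.

\begin{definition}[Unsplittable anchored water filling]
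Start with all $k_n=0$. For $m=1,\dots,M$, anchor dispatcher $m$ to the first server $n$ that minimizes $\lambda^2k_n-\zeta_n$, and increase $k_n$ by one. Each dispatcher sends its batch to its server. We call this protocol \emph{uAWF}.
\end{definition}

\begin{theorem}\label{thm:unsplit}
Let batches be unsplittable and i.i.d.\ with a known distribution of finite variance, and let speeds be equal. For every $Q$, uAWF for $\err_0$ satisfies $\err_0\le81\,\OPT_0$, and uAWF for $\err_1$ satisfies $\err_1=\OPT_1$.
\end{theorem}

\begin{proof}
Take any deterministic protocol, and let $v_m=\E X_m$. Since $\|X_m\|^2=A_m^2$, every constant vector $z$ satisfies
\[
\E\|\bar g-z\|^2=\sum_m\E A_m^2+\sum_{m\ne m'}\langle v_m,v_{m'}\rangle-2\sum_m\langle v_m,z\rangle+\|z\|^2 .
\]
This is affine in each $v_m$, which lies in the simplex of nonnegative vectors with sum $\lambda$. Its minimum is attained when all $v_m$ are vertices, that is, by a fixed protocol. Taking $z=-Q$ proves the claim for $\err_1$.

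Now let $\err$ be the value of $\err_0$ for the given protocol. We find a fixed protocol with error at most $81\err$. We may assume $N\ge2$ and $Q_1\le\dots\le Q_N$. Put $B=Q_2-Q_1$ and $p=\Prob(S-A_1\le B)$. The first $B$ units of water go to server $1$. Of any further water, no server gets more than half.

\T{Case $p\le1/2$.} For $a>a'$, each entry of $h_m(a)-h_m(a')$ is at most $(p+\frac{1-p}2)(a-a')\le\frac34(a-a')$. At the server chosen for batch size $a$, the entry of $X_m(a)-X_m(a')$ is at least $a-a'$. Hence $\|D_m(a)-D_m(a')\|\ge(a-a')/4$, and so $\Var D_m\ge\Var(A_m)/16$. Lemma~\ref{lem:dec} gives $\Var S\le16\err$. Also $\Var G\le\Var S$, because $\|g^*(a)-g^*(a')\|\le|a-a'|$. Let $\bar g'$ come from a fixed protocol that is optimal for $z=\E G$. By the triangle inequality,
\[
\sqrt{\E\|\bar g'-G\|^2}\le\sqrt{\E\|\bar g-\E G\|^2}+\sqrt{\Var G}\le\sqrt{\err}+2\sqrt{\Var G}\le9\sqrt{\err}.
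\]

\T{Case $p>1/2$.} Let $Z_m\in\{0,A_m\}$ count the jobs that $m$ sends to servers other than $1$. Put
\[
Z=\sum_mZ_m,\qquad Y=\sum_mZ_m\one\{S-A_m\le B\},\qquad x=(S-B)^+ .
\]
Every nonzero term of $Y$ is at least $x$. If there is exactly one, its server $n\ge2$ has $G_n\le x/2$, so $\bar g_n-G_n\ge Y/2$. If there are at least two, then $Y\ge2x$ and $G_1-\bar g_1\ge Z-x\ge Y/2$. It follows that $\E Y^2\le4\err$.

By independence, $\E Y=p\,\E Z$ and $\E Y^2\ge p\sum_m\E Z_m^2$. Hence
\[
\E Z^2\le\sum_m\E Z_m^2+(\E Z)^2\le6\,\E Y^2\le24\err .
\]
The fixed protocol that sends everything to server $1$ differs from $\bar g$ by a vector of squared norm at most $2Z^2$. Its error is at most $(1+\sqrt{48})^2\err\le81\err$.
\end{proof}

\subsection{AWF vs Tidal Water Filling}\label{sec:examples}

Two examples with equal speeds and identical distributions show that the earlier policies have no such guarantees. The first applies to every uniform protocol, even one that knows the distribution and correlates the destinations of its jobs.

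\T{Example 1.} Let $M=N$ and $Q=0$, so that $\err_0=\err_1$. Let the batches be splittable, with mean $\lambda$ and variance at most $\lambda$, as for a Poisson or binomial distribution. Assume $N\ge2(\lambda+1)$. Here $\bar g-G=\sum_mY_m$, where $Y_m=X_m-A_m\one/N$. In a uniform protocol the $Y_m$ are i.i.d., and $\|X_m\|^2\ge A_m$. So its error is at least
\[
M\,\E\|Y_1\|^2\ge M(\lambda-\E A_1^2/N)\ge M\lambda/2 .
\]
Telling TWF the true total does not help, since it still picks servers uniformly at random.

Now let dispatcher $m$ visit the servers cyclically, starting from server $m$. By symmetry $\sum_m\E Y_m=0$. Also $\|Y_m(a)-Y_m(a')\|^2=j(N-j)/N\le|a-a'|$, where $j=|a-a'|\bmod N$. The error is thus at most $\frac M2\E|A_1-A_2|\le M\sqrt{\lambda/2}$. Every uniform protocol loses a factor of at least $\sqrt{\lambda/2}$. If $A_m\equiv1$, the cyclic protocol is unsplittable and has error zero, so the ratio is infinite in both cases.

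\T{Example 2.} Let $N=2$ and $Q=(0,2M)$, and let the $A_m$ be Poisson with mean $1$. Sending every job to server $1$ has error
\[
\tfrac12\E\big((S-2M)^+\big)^2\le\E\,2^{S-2M}=(e/4)^M .
\]
In splittable TWF, a dispatcher holding $a$ jobs estimates the total by $Ma$. If $a\ge4$, it sends each job to server $2$ with probability $\frac12(1-\frac{2M}{Ma-1})\ge\frac16$. So $\E\bar g_2=\Omega(M)$, while $\E G_2\le(e/4)^M$. The error of TWF is $\Omega(M^2)$, and its ratio to the optimum is exponential in $M$.

\section{Extending the Guarantee to Unknown Distributions}\label{sec:unknown}

No protocol whose rules are chosen without any information about the distribution has a bounded ratio. To see this, let $M=3$, $Q=(0,1)$, and let the speeds be equal. If $A_m\equiv1$, the optimum is zero, and attaining it requires exactly one job to go to server $2$. So some dispatcher, when holding one job, sends it there with probability at least $1/3$. Now let the $A_m$ be Bernoulli with mean $\epsilon$. The same rules have error at least $\frac23\epsilon(1-\epsilon)^2$, whereas always using server $1$ has error $O(\epsilon^2)$.

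The dispatchers can instead learn from their own past batches. Their estimates must agree exactly, since they must all compute the same assignment.

\begin{proposition}\label{prop:learn}
Let speeds be equal, and let the batches be i.i.d.\ with an unknown distribution on $\{0,\dots,K\}$, where $K$ is known. There is a deterministic protocol, with no communication between dispatchers, such that
\[
\frac1T\sum_{t=1}^T\E\|\bar Q(t)-Q^*(t)\|^2\le\frac CT\sum_{t=1}^T\E\,\OPT_0(Q(t))+O\big((MK)^3T^{-1/5}\big).
\]
Here $Q(t)$ is the protocol's own queue vector in round $t$. The constant $C$ is $1400$ in the splittable case and $81$ in the unsplittable case.
\end{proposition}

\begin{proof}
Let $\Phi$ be the true distribution function. In round $t\ge1$, let $\Phi_m$ be the empirical distribution function of the batches of dispatcher $m$ in rounds $0,\dots,t-1$. Put $q=\lceil t^{1/5}\rceil$ and $u=(t\bmod q)/q$. Dispatcher $m$ runs AWF for the distribution function $\lfloor q\Phi_m+u\rfloor/q$.

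Call a round bad if $q\Phi(j)+u$ is within $1/q$ of an integer for some $0\le j<K$. Among $q$ consecutive rounds with the same $q$, at most $3K$ are bad. So $O(KT^{4/5})$ of the first $T$ rounds are bad. In any other round, all dispatchers use $\tilde\Phi=\lfloor q\Phi+u\rfloor/q$, unless some $|\Phi_m(j)-\Phi(j)|$ exceeds $q^{-2}$. By Chebyshev's inequality, this has probability at most $MKq^4/(4t)=O(MK/q)$. The event depends only on earlier rounds.

The laws of the arrival vector under $\Phi$ and $\tilde\Phi$ are at total variation distance $O(MK/q)$. Also $\|\bar Q-Q^*\|^2\le2(MK)^2$ always. Passing between the two laws thus changes the error of every protocol, and hence the optimum, by $O((MK)^3/q)$. Apply Theorem~\ref{thm:split} or~\ref{thm:unsplit} to $\tilde\Phi$, conditionally on the past, and sum over $t$.
\end{proof}

\section{Discussion}

Under the assumptions of Theorems~\ref{thm:split} and~\ref{thm:unsplit}, the optimization problem behind Tidal Water Filling can be solved to within a constant factor over all silent protocols. Both additional resources that we use are needed: Example~1 rules out uniform protocols, and Section~\ref{sec:unknown} rules out ignoring the distributions. Appendix~\ref{app:stable} shows that strong stability can be kept as well.

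Our optimality statements, like those of~\cite{twf,scd}, concern the imbalance created in a round. We do not claim a bound on response times relative to the optimum, and we have run no simulations. The constants in Theorem~\ref{thm:split} are large, and sAWF takes much longer to compute than TWF. On a particular instance TWF may be the better of the two. The dispatchers can evaluate both by Lemma~\ref{lem:dec} and use the one with smaller error.

Proposition~\ref{prop:hard} leaves room for a polynomial approximation scheme. Does one exist? It is also open whether Theorem~\ref{thm:unsplit} extends to unequal speeds, and what can be achieved when the dispatchers have different views of the queues.

\begin{thebibliography}{99}

\bibitem{afk} S.~Arora, A.~Frieze, and H.~Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. \emph{Mathematical Programming}, 92, 2002.

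\bibitem{by} M.~Balinski and H.~P. Young. \emph{Fair Representation}. Yale University Press, 1982.

\bibitem{cvz} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. In \emph{SODA}, 2011.

\bibitem{cl} R.~Cogill and S.~Lall. An approximation algorithm for the discrete team decision problem. \emph{SIAM Journal on Control and Optimization}, 45, 2006.

\bibitem{gj} M.~Garey and D.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{gpp} P.~G\"olz, D.~Peters, and A.~Procaccia. In this apportionment lottery, the house always wins. In \emph{EC}, 2022.

\bibitem{twf} G.~Goren, S.~Vargaftik, and Y.~Moses. Distributed dispatching in the parallel server model. arXiv:2008.00793, 2020.

\bibitem{scd} G.~Goren, S.~Vargaftik, and Y.~Moses. Stochastic coordination in heterogeneous load balancing systems. arXiv:2105.09389, 2021.

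\bibitem{gkns} A.~Gupta, A.~Kumar, V.~Nagarajan, and X.~Shen. Stochastic load balancing on unrelated machines. arXiv:1904.07271, 2019.

\bibitem{hoeff} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19, 1948.

\bibitem{is} S.~Ibrahimpur and C.~Swamy. Approximation algorithms for stochastic minimum norm combinatorial optimization. arXiv:2010.05127, 2020.

\bibitem{ilps} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.

\bibitem{ir} S.~Irani and Y.~Rabani. On the value of coordination in distributed decision making. \emph{SIAM Journal on Computing}, 25, 1996.

\bibitem{kmsv} S.~Khanna, R.~Motwani, M.~Sudan, and U.~Vazirani. On syntactic versus computational views of approximability. \emph{SIAM Journal on Computing}, 28, 1998.

\bibitem{knuth} D.~Knuth. Two-way rounding. \emph{SIAM Journal on Discrete Mathematics}, 8, 1995.

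\bibitem{mitz} M.~Mitzenmacher. How useful is old information? \emph{IEEE Transactions on Parallel and Distributed Systems}, 11, 2000.

\bibitem{py} C.~Papadimitriou and M.~Yannakakis. On the value of information in distributed decision-making. In \emph{PODC}, 1991.

\bibitem{radner} R.~Radner. Team decision problems. \emph{Annals of Mathematical Statistics}, 33, 1962.

\bibitem{ta} J.~Tsitsiklis and M.~Athans. On the complexity of decentralized decision making and detection problems. \emph{IEEE Transactions on Automatic Control}, 30, 1985.

\bibitem{lsq} S.~Vargaftik, I.~Keslassy, and A.~Orda. LSQ: Load balancing in large-scale heterogeneous systems with multiple dispatchers. arXiv:2003.02368, 2020.

\bibitem{led} X.~Zhou, N.~Shroff, and A.~Wierman. Asymptotically optimal load balancing in large-scale heterogeneous systems with multiple dispatchers. arXiv:2002.08908, 2020.

\end{thebibliography}

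\appendix

\section{NP-Hardness of the Splittable Case}\label{app:hard}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We adapt the reduction of~\cite{twf}, encoding the numbers as probabilities in place of batch sizes. An instance of \textsc{3-Partition} consists of integers $l_1,\dots,l_{3N}\in(B/4,B/2)$ with sum $NB$. Deciding whether they split into $N$ sets of sum $B$ is strongly NP-complete~\cite{gj}.

Take $N$ empty, equal servers and $M=3N$ dispatchers, where $A_m$ is Bernoulli with mean $l_m/B$. A deterministic protocol assigns each dispatcher to a server. Let $\ell_n$ be the sum of the means assigned to server $n$. Then
\[
\err_0=\err_1=\E\|\bar g\|^2-\E S^2/N=(1-1/N)\Var S+\sum_n(\ell_n-1)^2 .
\]
The first term on the right is known and is at most $M$. The second can be made zero if the partition exists, and otherwise it is at least $1/B^2$. An approximation within $1+1/(2MB^2)$ therefore decides the instance.
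\end{proof}

\section{Reduction to Lists}\label{app:lists}

\begin{proof}[Proof of Lemma~\ref{lem:lists}]
(a) There are finitely many deterministic protocols, so one of them is optimal. Fix all its rules except that of $m$, and let $z=Q+\sum_{m'\ne m}\E X_{m'}$. By independence, $\err_1$ equals $\E\|z+X_m(A_m)\|^2$ plus a constant. The function $\|z+x\|^2$ is separable and convex. Adding jobs one at a time at least marginal cost minimizes it for all batch sizes at once, and this rule is a list. Replace the rules in this way, one after another.

\smallskip
(b) Let $t(a)=h_m(a)+\E D_m$. Its entries are nondecreasing in $a$ and sum to $a$. Moreover, $V_m=\E\|X(A)-t(A)\|^2$. Call $y(0)\le\dots\le y(K)$ a \emph{chain} if each $y(a)\in\mathbb{R}^N$ has sum $a$. Negative entries are allowed, so a list is a nonnegative integer chain.

\T{Step 1: a real chain close to $X$.} Let $R(a)=r(t(a))$, applied entrywise. Extend $R$ to a continuous nondecreasing function on $\mathbb{R}$ whose entries tend to $\pm\infty$ at $\pm\infty$. Let $y_n(a,\theta)$ be the point of $[t_n(a)-\frac12,t_n(a)+\frac12]$ nearest to $R_n(\theta)$. It is nondecreasing in both arguments, and $y(a,a)=R(a)$.

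The function $\sum_ny_n(a,\theta)-a$ is continuous and nondecreasing in $\theta$, and it runs from $-N/2$ to $N/2$. It is nonincreasing in $a$, because $y_n(a+1,\theta)-y_n(a,\theta)\le t_n(a+1)-t_n(a)$. Its least zero $\theta(a)$ is therefore nondecreasing in $a$, and $y(a)=y(a,\theta(a))$ is a chain.

The entries of $y(a)-R(a)$ have a common sign. Hence
\[
\|y(a)-R(a)\|_1=\Big|a-\sum_nR_n(a)\Big|\le\|X(a)-R(a)\|_1 .
\]
By~\eqref{eq:soft},
\begin{equation}\label{eq:chain}
\|y(a)-X(a)\|_1\le2\|X(a)-R(a)\|_1\le4\|X(a)-t(a)\|^2 .
\end{equation}

\T{Step 2: an integer chain.} The chains $C$ with $\lfloor y\rfloor\le C\le\lceil y\rceil$ form a flow polytope with integer data. The arc from node $(n,a)$ to $(n,a+1)$, or to the sink if $a=K$, carries $C_n(a)$. For each $a\ge1$, a node with supply $1$ sends $C_n(a)-C_n(a-1)\ge0$ to $(n,a)$. A node with supply $0$ sends $C_n(0)$, of either sign, to $(n,0)$. The vertices of this polytope are integral. So there is a random integer chain $C$ in it with $\E C=y$.

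Fix $a$ and $n$, and put $z=|y_n(a)-X_n(a)|$. Since $X_n(a)$ is an integer, $\E|C_n(a)-X_n(a)|=z$. The second moment equals $z$ if $z\le1$. Otherwise it is at most
\[
z^2+\tfrac14=z+(z-\tfrac12)^2\le z+(X_n(a)-t_n(a))^2 .
\]
Taking $C$ independent of $A$ and using~\eqref{eq:chain}, we obtain
\begin{equation}\label{eq:intchain}
\E\|C(A)-X(A)\|_1\le4V_m,\qquad \E\|C(A)-X(A)\|^2\le5V_m .
\end{equation}

\T{Step 3: restoring nonnegativity and the mean.} Fix an outcome of $C$. We claim that some random list $X'$ satisfies
\begin{equation}\label{eq:sep}
\E X'(A)=\E X(A),\qquad \E\|X'(A)-C(A)\|^2\le\E\|X(A)-C(A)\|^2 .
\end{equation}
Associate with each rule its mean and its mean squared distance from $C$. If the claim fails, the point of $X$ is strictly separated from the convex hull of the points of all lists, extended upwards in the last coordinate. The separating functional has a nonnegative last coefficient. There are finitely many lists, so we may perturb this coefficient to be positive and scale it to $1$. We obtain $z\in\mathbb{R}^N$ such that, with
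\[
f_a(x)=\|x-C(a)\|^2+\langle z,x\rangle,
\]
the value $\E f_A(X(A))$ is strictly less than the corresponding value of every list. After a further perturbation of $z$, each $f_a$ has a unique minimizer $x(a)$ among the nonnegative integer vectors with sum $a$. We show that these minimizers form a list, which is a contradiction.

Suppose that $x_n(a)>x_n(a+1)$. Put $\delta(a)=x(a)-C(a)$. Then $\delta_n(a)>\delta_n(a+1)$. Both $\delta(a)$ and $\delta(a+1)$ sum to zero, so $\delta_{n'}(a)<\delta_{n'}(a+1)$ for some $n'$. In particular, $x_{n'}(a+1)\ge1$. Move one job from $n$ to $n'$ in $x(a)$, and one from $n'$ to $n$ in $x(a+1)$. The changes in the linear terms cancel. At each of the two servers, the larger of two distinct integers falls by one and the smaller rises by one, so the sum of squares does not grow. This contradicts uniqueness and proves~\eqref{eq:sep}.

Now average over $C$. By~\eqref{eq:intchain} and~\eqref{eq:sep}, $\E\|X'(A)-C(A)\|^2\le5V_m$. Integer vectors satisfy $\|\cdot\|_1\le\|\cdot\|^2$. The triangle inequality therefore gives $\E\|X'(A)-X(A)\|_1\le9V_m$ and $\E\|X'(A)-X(A)\|^2\le20V_m$.
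\end{proof}

\section{Strong Stability}\label{app:stable}

When sAWF is run for $\err_0$, we add a clean-up step that does not increase the error. Call server $n$ \emph{far} if $Q_n>\min Q+MK$. A far server always has $G_n=0$. Let $s$ be a ticket at a far server $n$, let $\chi$ indicate that its job exists, and let $Z$ be $\bar g-G$ with that job removed. Moving $s$ to $n'$ changes $\err_0$ by $2\,\E[\chi(Z_{n'}-Z_n)]$. The entries of $Z$ sum to $-\chi$, and those at far servers are nonnegative. So some $n'$ that is not far makes the change nonpositive. We move all tickets off far servers in this way.

\begin{proposition}
Suppose that $\E S<\nu=\sum_n\mu_n$ and that the initial queues are fixed. With this clean-up step, each protocol of Theorems~\ref{thm:split} and~\ref{thm:unsplit}, applied in every round, satisfies
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_n\E Q_n(t)<\infty .
\]
\end{proposition}

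\begin{proof}
Here $O(1)$ denotes a bound that is uniform in $Q$, and the norm uses the unscaled speeds. We first show that $\err_1=O(1)$. Every protocol has $\err_0=O(1)$. Sending all jobs to a server that minimizes $Q_n/\mu_n$ makes the last term of~\eqref{eq:errors} vanish. Thus $\OPT_1=O(1)$, which settles the protocols run for $\err_1$.

For the protocols run for $\err_0$, it suffices by~\eqref{eq:errors} that every server used has $Q_n-\min Q=O(1)$. The clean-up step ensures this for sAWF. At each step of uAWF,
\[
\sum_n(\lambda^2k_n-\zeta_n)\le(M-1)\lambda^2-\E[A_1S]\le-\lambda^2,
\]
so the chosen server has $\zeta_n\ge\lambda^2/N$. On the other hand, $\zeta_n\le\E[A_1S\,\one\{S>Q_n-\min Q\}]$, which tends to zero as $Q_n-\min Q$ grows.

The vector $Q^*$ minimizes $\|Q+x\|$ over nonnegative $x$ with sum $S$. Comparing with $x=S\mu/\nu$ gives $\E\|\bar Q\|^2\le\|Q\|^2+2(\E S/\nu)\sum_nQ_n+O(1)$. Departures lower the expected squared norm by at least $2\sum_nQ_n-O(1)$. Hence
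\[
\E\big[\|Q(t+1)\|^2-\|Q(t)\|^2\,\big|\,Q(t)\big]\le O(1)-2(1-\E S/\nu)\sum_nQ_n(t).
\]
Take expectations, sum over $t<T$, and divide by $T$.
\end{proof}

\end{document}
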